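# Error Exponents of Basis Pursuit for Off-Grid Tones on Refined Fourier Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—A common response to basis mismatch in Fourier imaging is to refine the frequency grid and keep using basis pursuit. We determine how much this gains when the image is one off-grid tone, or a fixed number of widely separated tones. The image has $N$ samples, is recorded through $M$ complex Gaussian measurements, and is reconstructed on a grid of $L\ge N$ frequencies. Let $M/N$ be small and $k=M/\log(N/M)$ be large. If $L/N=p/q$ in lowest terms, then with high probability the noise-free reconstruction error has exact order $\beta k^{-3/2+1/p}$. Here $\beta$ measures the mismatch, and the constants depend only on $p$ and the number of tones. The exponent is therefore set by the numerator of the refinement ratio, and a finer grid can have a worse exponent. Relaxing the measurement constraint does not improve the order. For ratios close enough to a given irrational number, and for $M\le N^{1-\eta}$, the decay exponent is within $\eta$ of $3/2$. Finally, for $p\ge2$, reducing the grid size by a suitable fraction of order $1/k$ lowers the error to $O(\beta k^{-3/2-1/p})$. For the twofold grid this replaces $k^{-1}$ by $k^{-2}$.

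**Index Terms**—Basis mismatch, basis pursuit, compressed sensing, grid refinement, oversampled DFT, spectral leakage.

## I. INTRODUCTION

### A. Motivation

Spectrum analysis, beamforming and radar seek a few complex exponential modes whose frequencies range over a continuum. Sparse recovery usually replaces this continuum by a grid. Chi, Scharf, Pezeshki and Calderbank [1] studied the resulting *basis mismatch*. A tone between two DFT frequencies has coefficients that decay only like the reciprocal of the distance from the tone, and basis pursuit no longer reconstructs it exactly. They stressed that some mismatch remains on every grid. Their experiments also suggested that relaxing the measurement constraint does not compensate for it.

This leaves a design question. At what rate does the error fall as measurements are added, and how does that rate depend on the grid? One might expect a finer grid always to give a better rate. We show that the rate depends instead on the arithmetic of the refinement ratio.

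### B. Grid Refinement

Consider an image of length $N$ made of one tone or a few widely separated tones. Record it with $M\ll N$ Gaussian measurements, put $k=M/\log(N/M)$, and run basis pursuit on $L$ equally spaced frequencies. Under the conditions of Section III, the noise-free error per unit of mismatch behaves as follows for large $k$.

1. If $L/N=p/q$ in lowest terms, it has exact order $k^{-3/2+1/p}$. The lower bound holds for every relaxation of the constraint.
2. If $L/N$ approaches an irrational number, it is $k^{-3/2+o(1)}$, provided $M\le N^{1-\eta}$ for some fixed $\eta>0$.
3. If $L/N$ lies below $p/q>1$ by a suitable amount of order $1/k$, it is $O(k^{-3/2-1/p})$.

These rates come from the representation of a tone with least $\ell_1$ norm. It uses $N$ grid frequencies, obtained by rounding an equally spaced set to the grid. The rounding errors determine how fast the coefficients decay. At a rational ratio they are biased in opposite directions on the two sides of the tone, which shifts the decay exponent by $1/p$. After compression, the error of basis pursuit has the size of the tail of this representation beyond about $k$ terms.

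### C. Related Work

For the DFT basis, the restricted isometry bound used in [1], combined with the decay of the Dirichlet kernel, gives an error $O(k^{-1/2}\log(N/k))$. Wojtaszczyk's instance optimality theorem [2] removes the logarithm for Gaussian matrices, so our upper bound for $p=1$ is known. The *quotient property* from [2] is also an ingredient of our lower bounds.

For redundant dictionaries, Candès, Eldar, Needell and Randall [3] bound the error of $\ell_1$-analysis by the tail of the analysis coefficients. For a tone this again gives $O(k^{-1/2}\log(N/k))$. März, Boyer, Kahn and Weiss [4] study the synthesis program used here. They relate its sampling rate to the minimum $\ell_1$ representations of the signal, and we share that viewpoint.

Duarte and Baraniuk [5] and Fannjiang and Liao [6] design other algorithms for refined grids. Duval and Peyré [7] describe the support of the Lasso as the grid step tends to zero. Tang, Bhaskar, Shah and Recht [8] remove the grid and obtain exact recovery of separated tones. We know of no earlier determination of the error exponent of basis pursuit on a fixed refined grid.

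The dual of the minimum $\ell_1$ problem asks how large a trigonometric polynomial can be if it is bounded on a grid. This problem is classical. Jetter, Pfander and Zimmermann [9] characterized its extremals by alternation and showed that its value depends only on the oversampling ratio; see also [10], [11]. We need an explicit extremal only as a tool, and derive it in Lemma 1. Estimating node products through a discrete Hilbert transform is familiar from the theory of interpolating sequences [12].

## II. PROBLEM FORMULATION

Let $L\ge N\ge2$. We measure frequency in grid cells, and write $\|t\|_L$ for the distance from $t$ to $L\mathbb Z$. The unit-norm tone at $t\in\mathbb R$ and the assumed dictionary are

$$\boldsymbol\psi(t)=N^{-1/2}\big(e^{2\pi \mathrm i(m-(N-1)/2)t/L}\big)_{m=0}^{N-1},\qquad \Psi_0=[\boldsymbol\psi(0),\dots,\boldsymbol\psi(L-1)].\tag{1}$$

Centering the time index only multiplies the usual DFT columns by unimodular constants. We have $\Psi_0\Psi_0^H=(L/N)\mathbf I$.

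The actual image is

$$\mathbf s=\sum_{a=1}^S\theta_a\boldsymbol\psi(t_a),\qquad \theta_a\in\mathbb C\setminus\{0\}.\tag{2}$$

Put $\delta_a=t_a-\lfloor t_a\rfloor$. The *mismatch level* and the *separation* are

$$\beta=\sum_{a=1}^S|\theta_a|\,\delta_a(1-\delta_a),\qquad \Gamma=\min_{a\ne a'}\|t_a-t_{a'}\|_L.\tag{3}$$

We assume $\beta>0$, and set $\Gamma=\infty$ when $S=1$. On every grid, $\beta\le\|\boldsymbol\theta\|_1/4$.

The matrix $\Phi\in\mathbb C^{M\times N}$, with $M<N$, has independent $\mathcal{CN}(0,1/M)$ entries. We observe $\mathbf y=\Phi\mathbf s+\mathbf b$, where $\|\mathbf b\|_2\le\epsilon$, and compute

$$\mathbf x^*\in\arg\min_{\mathbf x\in\mathbb C^L}\|\mathbf x\|_1\quad\text{s.t.}\quad\|\mathbf y-\Phi\Psi_0\mathbf x\|_2\le\epsilon,\qquad\mathbf s^*=\Psi_0\mathbf x^*.\tag{4}$$

Noise-free basis pursuit is the case $\epsilon=0$. We study the reconstruction error $\|\mathbf s-\mathbf s^*\|_2$ as a function of

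$$k=M/\log(N/M).$$

For $L=N$ it equals the $\ell_2$ inversion error of [1].

The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. A statement holds *with high probability* if, for each fixed $\mathbf s$, it holds with probability at least $1-Ce^{-cM}$, simultaneously for all $\epsilon\ge0$, all $\|\mathbf b\|_2\le\epsilon$ and all minimizers in (4).

## III. MAIN RESULTS

### A. Fixed Refinement Ratios

*Theorem 1 (Rational Refinement):* Let $p\ge q\ge1$ be coprime. There are $c,C>0$, depending only on $p$ and $S$, with the following property. If $L/N=p/q$ and

$$M\le cN,\qquad k\ge C,\qquad \Gamma\ge Ck\log(k\|\boldsymbol\theta\|_1/\beta),\tag{5}$$

then with high probability

$$c\,\beta\,k^{-3/2+1/p}\le\|\mathbf s-\mathbf s^*\|_2\le C\beta\,k^{-3/2+1/p}+C\epsilon.\tag{6}$$

*Proof:* See Appendix E.

*Remark 1:* With $\mathbf b=\mathbf 0$, the lower bound holds for all $\epsilon$ at once. Even a choice of $\epsilon$ made with knowledge of $\mathbf s$ cannot improve the order of the error. This confirms, in the present model, what the experiments in [1, Sec. V-B] suggested.

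*Remark 2:* For $L=2N$, every tone has $k$-term approximations in $\Psi_0$ whose error is exponentially small in $k$. This is the principle of the nonuniform FFT [13]. Yet the error in (6) has order $1/k$. On a refined grid, therefore, the best $k$-term approximation error does not predict the performance of basis pursuit.

*Theorem 2 (Irrational Refinement):* Let $\rho>1$ be irrational and $0<\eta<1$. There are $c,C>0$, depending only on $\rho,\eta,S$, with the following property. If

$$|L/N-\rho|\le c,\qquad M\le N^{1-\eta},\qquad k\ge C,\qquad\Gamma\ge k^{1+\eta}\log(\|\boldsymbol\theta\|_1/\beta),$$

then with high probability

$$\beta k^{-3/2-\eta}\le\|\mathbf s-\mathbf s^*\|_2\le\beta k^{-3/2+\eta}+C\epsilon.\tag{7}$$

*Proof:* See Appendix E.

### B. Detuned Grids

In the setting of Theorems 1 and 2, no fixed ratio has a decay exponent above $3/2$. A grid chosen as a function of $M$ can do better.

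*Theorem 3 (Detuning):* Let $p>q\ge1$ be coprime, and put $\omega=(N-1)/L-q/p$. There are $c,C>0$, depending only on $p$ and $S$, with the following property. If (5) holds and $C/k\le\omega\le c$, then with high probability

$$\|\mathbf s-\mathbf s^*\|_2\le C\beta\,k^{-1/2}\omega^{1+1/p}+C\epsilon.\tag{8}$$

*Proof:* See Appendix E.

*Remark 3:* For large $k$, the choice $L=\lfloor (N-1)/(q/p+C/k)\rfloor$ gives $C/k\le\omega\le(C+1)/k$. The noise-free error is then $O(\beta k^{-3/2-1/p})$. Per unit of mismatch, this is smaller than the *lower* bound in (6) by a factor of order $k^{2/p}$. We do not prove a matching lower bound for detuned grids.

## IV. LEAKAGE ON A REFINED GRID

This section treats one tone without compression. Fix $0\le\delta<1$ and put $\Delta=\delta(1-\delta)$. For $n\ge 0$, let

$$\mathcal T_n=\operatorname{span}\{e^{2\pi \mathrm i(m-n/2)t/L}:0\le m\le n\}.$$

This space is closed under translation and conjugation, and its members satisfy $f(t+L)=(-1)^nf(t)$. A nonzero member has at most $n$ zeros modulo $L$, counted with multiplicity. Also $\mathcal T_n\subset\mathcal T_{n+2}$ and $\mathcal T_n\mathcal T_d\subset\mathcal T_{n+d}$.

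For $1\le n<L$, define

$$\alpha=n/L,\qquad F=L/n,\qquad\lambda_j=\lceil jF\rceil\quad(j\in\mathbb Z).$$

The point $1$ and the points $\lambda_j$ with $-n/2<j\le n/2$ form $n+1$ nodes that are distinct modulo $L$. Lagrange interpolation gives real weights such that

$$f(\delta)=w_*f(1)+\sum_{-n/2<j\le n/2}w_jf(\lambda_j)\qquad(f\in\mathcal T_n).\tag{9}$$

The weight of a node $\lambda$ is the following product over the other nodes:

$$\prod_{\lambda'\ne\lambda}\frac{\sin(\pi(\delta-\lambda')/L)}{\sin(\pi(\lambda-\lambda')/L)}.\tag{10}$$

For $n=N-1$, applying (9) to each coordinate represents $\boldsymbol\psi(\delta)$ in $\Psi_0$. The first lemma supplies a dual certificate showing that this representation has least $\ell_1$ norm.

*Lemma 1 (Dual Certificate):* There is a real $f_\alpha\in\mathcal T_n$, depending only on $\alpha$, such that $|f_\alpha|\le1$ on $\mathbb Z$ and

$$f_\alpha(\ell)=(-1)^j\quad\text{whenever }\ell,j\in\mathbb Z\text{ and }jF\le\ell\le jF+1.\tag{11}$$

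Moreover,

$$K(\alpha;\delta):=w_*+\sum_j|w_j|=f_\alpha(\delta)=\max\{|f(\delta)|:f\in\mathcal T_n,\ |f|\le1\text{ on }\mathbb Z\},\tag{12}$$

and $K$ is nondecreasing in the rational variable $\alpha\in(0,1)$.

*Proof:* See Appendix A.

In the next two lemmas, constants depend only on $p$, or on $\rho$ and $\eta$.

*Lemma 2 (Decay of the Leakage):* Let $j\ne0$ and $-n/2<j\le n/2$.

(i) Let $p\ge q\ge1$ be coprime. Let $L=pu$ and $n=qu-r<L$, where $r\in\{1,-2\}$ and $u\ge C$ is an integer. Then

$$|w_j|\asymp\frac{\Delta}{j^2}\Big(1+\operatorname{dist}\big(j,\tfrac{n}{p|r|}\mathbb Z\big)\Big)^{\operatorname{sgn}(r)/p}.\tag{13}$$

(ii) Let $\rho>1$ be irrational and $0<\eta<1$. If $|F-\rho|\le c$, then

$$c\Delta|j|^{-2-\eta}\le|w_j|\le C\Delta|j|^{-2+\eta}.\tag{14}$$

In both cases, $0\le w_0\le C(1-\delta)$ and $0\le w_*\le C\delta$.

*Proof:* See Appendix B.

The setting of Theorem 1 is $n=N-1$ and $r=1$. There $|w_j|\asymp\Delta|j|^{-2+1/p}$ for $0<|j|\le n/(2p)$. For $p=1$ this is the Dirichlet decay discussed in [1].

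To use $f_\alpha$ after compression, we will multiply it by a window concentrated near the tone. The window uses some bandwidth, so we must bound the resulting decrease in $K$. We omit $\delta$ from the notation.

*Lemma 3 (Cost of Bandwidth):* In (i) and (ii), let $N\ge C$, let $n=N-1$, and let $0\le d\le cN$ be an integer.

(i) If $L/N=p/q>1$ in lowest terms, then
$$K(n/L)-K((n-d)/L)\le C\Delta(d/L)^{1-1/p}.$$

(ii) If $\rho>1$ is irrational, $0<\eta<1$ and $|L/N-\rho|\le c$, then
$$K(n/L)-K((n-d)/L)\le C\Delta(d/L)^{1-\eta}.$$

(iii) If $p>q\ge1$ are coprime and $0<\omega\le c$ is rational, then
$$K(q/p+\omega)-K(q/p)\le C\Delta\,\omega^{1+1/p}.$$

In each case, $K(\alpha)\le C$ and $\sup_{\mathbb R}|f_\alpha|\le C$ for all $\alpha$ up to the larger argument.

*Proof:* See Appendix C.

## V. EXAMPLES

The following examples are consequences of the results above, not simulations.

### A. Example 1: Common Refinement Ratios

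For one off-grid tone, Theorem 1 gives these orders for the noise-free error divided by $\beta$.

| $L/N$ | $1$ | $5/4$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| Order | $k^{-1/2}$ | $k^{-13/10}$ | $k^{-7/6}$ | $k^{-1}$ | $k^{-7/6}$ | $k^{-5/4}$ |

Doubling the grid has the worst exponent of all proper refinements, and the ratio $5/4$ has a better exponent than the ratio $4$. The constants depend on the ratio, so these comparisons are asymptotic in $k$.

### B. Example 2: The Twofold Grid

For $L=2N$ and $N$ large, the nodes near the tone are
$$\dots,-4,-2,0,1,3,5,\dots,$$
and the weights decay like $|j|^{-3/2}$. For $L=2N-6$, which is the case $r=-2$, they are
$$\dots,-3,-1,0,1,2,4,\dots,$$
and the weights decay like $|j|^{-5/2}$ for $|j|\le n/8$.

Both patterns agree in sign with $f_{1/2}(t)=\sqrt2\cos(\pi(t-\tfrac12)/2)$, which has modulus one at every integer. They are nearly tied in $\ell_1$ norm, and a small change of grid selects one or the other. Theorem 3 shows that reducing $L$ by a suitable multiple of $N/k$ preserves the benefit of the second pattern under compression. The error is then $O(\beta k^{-2})$.

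## VI. CONCLUSIONS

For widely separated tones and Gaussian measurements, basis pursuit has decay exponent $3/2-1/p$ at the refinement ratio $p/q$, and $3/2$ in the limit at irrational ratios. Relaxing the constraint does not improve these exponents. Suitably detuning a rational ratio above one raises its exponent to at least $3/2+1/p$.

We have not treated closely spaced or damped modes, or random time sampling. We also do not know whether $k^{-2}$ is the best rate attainable by detuning with bounded $L/N$.

## APPENDIX

### A. Proof of Lemma 1

Dividing $n$ and $L$ by their greatest common divisor preserves $F$ and replaces $\mathcal T_n$ by a subspace. It therefore suffices to construct $f_\alpha$ for coprime $n,L$.

Let $f\in\mathcal T_n$ be the real interpolant with $f(1)=1$ and $f(\lambda_j)=(-1)^j$ for $-n/2<j\le n/2$. Since $\lambda_{j+n}=\lambda_j+L$, the latter identity holds for all $j$. Every integer has the form $n\ell-Lj$, with $(\ell,j)$ unique up to multiples of $(L,n)$. Hence

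$$U(n\ell-Lj)=(-1)^jf(\ell)$$

defines a function on $\mathbb Z$ with $U(m+L)=-U(m)$. The condition $0\le n\ell-Lj<n$ is equivalent to $\ell=\lambda_j$. Also $U(n)=f(1)$. Thus $U=1$ on $\{0,\dots,n\}$, which is (11), and $U(L)=-1$.

Choose integers with $n\ell_0-Lj_0=1$, and put $g(t)=f(t)-(-1)^{j_0}f(t+\ell_0)$. Then $g\in\mathcal T_n$, and for $m=n\ell-Lj$,

$$(-1)^jg(\ell)=U(m)-U(m+1).\tag{A.1}$$

So $g$ vanishes at every $\lambda_j$. It is not identically zero, because $U(n)\ne U(L)$. The $\lambda_j$ are therefore its only zeros, and they are simple. It follows that $(-1)^jg$ has the same sign on all the intervals $(\lambda_j,\lambda_{j+1})$.

If $n\le m<L$, then $jF+1\le\ell<(j+1)F$, so $\lambda_j<\ell<\lambda_{j+1}$. By (A.1), $U$ is monotone on $\{n,\dots,L\}$, where it goes from $1$ to $-1$. Thus $|U|\le1$ everywhere, and we take $f_\alpha=f$.

Now let $n,L$ be arbitrary. The nodes and $\delta$ lie in an interval of length less than $L$. A factor in (10) is therefore negative exactly when $\lambda'$ lies strictly between $\delta$ and $\lambda$. This gives $w_*\ge0$ and $(-1)^jw_j\ge0$, so (9) and (11) imply (12).

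For monotonicity, write two ratios with a common denominator $L$. Multiplication by $e^{\pi \mathrm it/L}$ maps $\mathcal T_n$ into $\mathcal T_{n+1}$ and preserves moduli, so the maximum in (12) is nondecreasing in $n$. ∎

### B. Proof of Lemma 2

*Step 1: A general formula.* In both cases $F$ is bounded. Put $\sigma(x)=|\sin(\pi x/L)|$, and let $e_j=\lambda_j-jF\in[0,1)$. The sequence $e_j$ has period $n$. Define

$$P_j=\prod_{m=1}^{n-1}\sigma(\lambda_j-\lambda_{j-m}),\qquad Q(t)=\prod_{m=1}^{n-1}\sigma(\lambda_m-t).$$

Then $Q(0)=P_0$. By (10), for $j\ne0$,

$$|w_j|=\frac{\sigma(\delta)\sigma(1-\delta)Q(\delta)}{\sigma(\lambda_j-\delta)\sigma(\lambda_j-1)P_j},\quad w_0=\frac{\sigma(1-\delta)Q(\delta)}{\sigma(1)Q(0)},\quad w_*=\frac{\sigma(\delta)Q(\delta)}{\sigma(1)Q(1)}.\tag{B.1}$$

Let $\kappa_m=(\pi/n)\cot(\pi m/n)$, with $\kappa_m=0$ when $n$ divides $m$. This sequence sums to zero over a period, is bounded by $1$, and has variation at most $4$ per period.

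Suppose that $|x_m|\le1$ and $mF+x_m\in[m,L-n+m]$ for $1\le m<n$. The point $mF$ lies in the same interval, and $|(\log\sigma)''(x)|\le C\|x\|_L^{-2}$. Taylor's formula gives

$$\sum_{m=1}^{n-1}\log\sigma(mF+x_m)=\sum_{m=1}^{n-1}\log\sigma(mF)+\frac1F\sum_{m=1}^{n-1}x_m\kappa_m+O(1).\tag{B.2}$$

The $\lambda_j$ are strictly increasing integers, and $\lambda_m\ge m+1$ for $m\ge1$. So (B.2) applies both to $x_m=e_m-t$ with $0\le t\le1$, and to $x_m=e_j-e_{j-m}$.

The first choice gives $Q(t)\asymp P_0$ on $[0,1]$, and hence the bounds on $w_0$ and $w_*$. The second gives

$$\log\frac{P_0}{P_j}=\frac{H_j-H_0}{F}+O(1),\qquad H_j=\sum_{i\bmod n}e_i\kappa_{j-i}.$$

For $0<|j|\le n/2$ and $0\le t\le1$ we have $\sigma(\lambda_j-t)\asymp|j|/L$. Thus

$$|w_j|\asymp\Delta\,j^{-2}\exp\big((H_j-H_0)/F\big).\tag{B.3}$$

*Step 2: The rational case.* Here $F=(p/q)(1+r/n)$. Put $\tau_j=\lceil prj/n\rceil$ and $\mu_j=\tau_j-prj/n$. Since $\lceil x/q\rceil=\lceil\lceil x\rceil/q\rceil$,

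$$e_j=\Big\{-\frac{pj+\tau_j}{q}\Big\}+\frac{\mu_j}{q},\tag{B.4}$$

where braces denote the fractional part. Both terms have period $n$. The difference $\tau_i-\tau_{i-1}$ equals $\operatorname{sgn}r$ at $p|r|$ indices $i_1,\dots,i_{p|r|}$ per period, and vanishes elsewhere. There is one such index within distance $1$ of each multiple of $n/(p|r|)$.

Between these indices, the first term of (B.4) has period $q$ and mean $(q-1)/(2q)$, because $p$ and $q$ are coprime. After this mean is subtracted, its sums over intervals of length at most $n$ are $O(1)$. By summation by parts, it contributes $O(1)$ to $H_j$.

For the second term, put $G_m=\sum_{i=1}^m\kappa_i$ for $0\le m<n$, and extend periodically. Then $G_m-G_{m-1}=\kappa_m$ and $G_m=\log(1+\|m\|_n)+O(1)$. Therefore

$$\sum_{i\bmod n}\mu_i\kappa_{j-i}=\sum_{i\bmod n}(\mu_i-\mu_{i-1})G_{j-i}=-\frac{pr}{n}\sum_{i\bmod n}G_i+\operatorname{sgn}(r)\sum_{l=1}^{p|r|}G_{j-i_l}.$$

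The first term on the right does not depend on $j$. In the last sum, every index except the one nearest to $j$ contributes $\log n+O(1)$. Hence

$$H_j-H_0=\frac{\operatorname{sgn}r}{q}\log\Big(1+\operatorname{dist}\big(j,\tfrac n{p|r|}\mathbb Z\big)\Big)+O(1).$$

Since $1/(qF)=1/p+O(1/n)$, (B.3) gives (13).

*Step 3: The irrational case.* Choose a reduced fraction $P/R$ with $|\rho-P/R|<R^{-2}$. The denominator $R$ can be taken arbitrarily large. The same inequality holds for every $F$ close enough to $\rho$.

Modulo one, any $R$ consecutive points $-iF$ then differ by less than $1/R$ from $R$ equally spaced points. The fractional parts of equally spaced points sum to within $1/2$ of $R/2$, and at most two points cross an integer under the perturbation. Since $e_i=\{-iF\}$, every block $B$ of $R$ consecutive indices satisfies

$$\Big|\sum_{i\in B}(e_i-\tfrac12)\Big|\le4.\tag{B.5}$$

Put $g_i=\kappa_{j-i}-\kappa_{-i}$, so that $H_j-H_0=\sum_{i\bmod n}(e_i-\frac12)g_i$. The variation of $g$ over a period is at most $8$. Also

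$$\sum_{i\bmod n}|g_i|=O(\log(2|j|)),$$

with an absolute constant. To see this, use $|\kappa_m|\le1/\|m\|_n$ when $\|i\|_n\le2|j|$, and $g_i=O(|j|/\|i\|_n^2)$ otherwise.

Divide a period into blocks of length $R$ and at most one shorter block. On each full block, replace $g$ by its mean and apply (B.5). The replacements and the shorter block cost $O(R)$ in total. Thus, with $C_0$ absolute,

$$|H_j-H_0|\le C_0R^{-1}\log(2|j|)+C_0R.$$

Taking $R\ge C_0/\eta$ and using (B.3) proves (14). ∎

### C. Proof of Lemma 3

In (i) and (ii), Lemma 2 gives $K(n/L)\le C$ uniformly in $\delta$. In (iii), the same bound follows from (13) for the auxiliary grid chosen below. Monotonicity extends it to smaller $\alpha$. Applying (12) to integer translates of $f_\alpha$ then gives $\sup_{\mathbb R}|f_\alpha|\le C$.

In (i) and (ii) the case $d=0$ is trivial. By monotonicity we may replace an odd $d$ by $d+1$. Assume therefore that $d$ is even and $2\le d\le n/2$. Put $n'=n-d$, so that $\mathcal T_{n'}\subset\mathcal T_n$.

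(i) Both $L/n$ and $L/n'$ exceed $p/q$, by at most $p(d+1)/(qn')$. Let $J=n'/(p(d+1))$. For $0<|j|<J$, the numbers $jL/n$ and $jL/n'$ lie strictly between the same two consecutive multiples of $1/q$. They have the same ceiling, so $f_{n'/L}(\lambda_j)=(-1)^j$. Applying (9) to $f_{n'/L}$ gives

$$K(n'/L)\ge K(n/L)-2\sum_{|j|\ge J}|w_j|.$$

By (13), the sum is at most $C\Delta J^{-1+1/p}\le C\Delta(d/L)^{1-1/p}$.

(ii) Let $\lambda$ run over the $n'+1$ nodes of order $n'$, with weights $w'_\lambda$. The functional

$$E(g)=g(\delta)-\sum_\lambda w'_\lambda g(\lambda)$$

vanishes on $\mathcal T_{n'}$. For $f=f_{n/L}$ we have $K(n/L)-K(n'/L)\le E(f)$.

Let $V$ be the de la Vallée Poussin operator on $L$-periodic functions that preserves frequencies of modulus at most $d/2$ and removes those of modulus at least $d$. Its norm on bounded functions is at most $3$. Put

$$f_+=e^{\pi \mathrm int/L}\,V(e^{-\pi \mathrm int/L}f).$$

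Since $f$ is real, $f-f_+-\overline{f_+}\in\mathcal T_{n'}$. Moreover, $f_+=e^{\pi \mathrm in't/L}g$, where $g$ is an $L$-periodic trigonometric polynomial of degree at most $d/2$ with $|g|\le C$. Bernstein's inequality gives $|g'|\le Cd/L$. Because $E(e^{\pi \mathrm in't/L})=0$,

$$E(f)\le2\big|E\big(e^{\pi \mathrm in't/L}(g-g(\delta))\big)\big|\le C\sum_\lambda|w'_\lambda|\min\{1,d|\lambda-\delta|/L\}.$$

For small enough $c$ and large enough $N$, Lemma 2(ii) applies at order $n'$. The nodes $0$ and $1$ contribute at most $C\Delta d/L$. The others contribute at most

$$C\Delta\sum_{j\ge1}j^{-2+\eta}\min\{1,dj/L\}\le C\Delta(d/L)^{1-\eta}.$$

(iii) Since $K$ depends only on the ratio, we may choose the grid. Take $u=\lfloor2/(p\omega)\rfloor$, $L=pu$ and $n=qu+2$. Then $n/L\ge q/p+\omega$, $n\asymp1/\omega$, and $f_{q/p}\in\mathcal T_{n-2}\subset\mathcal T_n$.

For $|j|<n/(2p)$ we have $|jF-jp/q|<1/q$. Since $\lambda_j-jp/q$ is a multiple of $1/q$, it lies in $[0,1]$. By (11), $f_{q/p}(\lambda_j)=(-1)^j$ for these $j$. Apply (9) to $f_{q/p}$, and use (13) with $r=-2$:

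$$K(n/L)-K(q/p)\le2\sum_{|j|\ge n/(2p)}|w_j|\le C\Delta n^{-2}\sum_{m=1}^nm^{-1/p}\le C\Delta n^{-1-1/p}.$$

The last step uses $p\ge2$. Monotonicity completes the proof. ∎

### D. Two Properties of the Sensing Matrix

The next lemma adapts standard arguments [2], [14], [15] to the correlated columns of $\Phi\Psi_0$.

*Lemma 4:* Let $L/N$ be bounded, $M\le cN$ and $k\ge C$, with constants depending only on the bound for $L/N$. For fixed $\mathbf s$, both of the following hold with probability at least $1-Ce^{-cM}$.

(a) For every $\mathbf x$ and every index set $\Omega$ with $|\Omega|\le ck$, the vector $\mathbf h=\Psi_0\mathbf x-\mathbf s$ satisfies
$$\|\mathbf h\|_2\le2\|\Phi\mathbf h\|_2+Ck^{-1/2}\|\mathbf x_{\Omega^c}\|_1.$$

(b) Every $\mathbf u\in\mathbb C^M$ equals $\Phi\Psi_0\mathbf z$ for some $\mathbf z$ with $\|\mathbf z\|_1\le C\sqrt k\,\|\mathbf u\|_2$.

*Proof:* (a) On a fixed subspace of dimension $m$, the inequalities $\frac12\|\mathbf v\|_2\le\|\Phi\mathbf v\|_2\le2\|\mathbf v\|_2$ fail with probability at most $C^me^{-c'M}$, by the net argument of [14]. Take $m=\lfloor ck\rfloor$ with $c$ small. A union bound over at most $(eL/m)^{2m}$ subspaces gives these inequalities on the span of $\mathbf s$ and any $2m$ columns.

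Sort the entries of $\mathbf x_{\Omega^c}$ by decreasing modulus into blocks $B_1,B_2,\dots$ of size $m$. Then

$$R:=\sum_{i\ge2}\|\Psi_0\mathbf x_{B_i}\|_2\le\sqrt{L/(Nm)}\,\|\mathbf x_{\Omega^c}\|_1.$$

For $\mathbf h_0=\Psi_0\mathbf x_{\Omega\cup B_1}-\mathbf s$ we have $\|\mathbf h_0\|_2\le2\|\Phi\mathbf h_0\|_2\le2\|\Phi\mathbf h\|_2+4R$. Hence $\|\mathbf h\|_2\le2\|\Phi\mathbf h\|_2+5R$.

(b) Let $Y(\boldsymbol\xi)$ be the $\ell_2$ norm of the $M$ largest entries of $\Psi_0^H\boldsymbol\xi$. This is a norm with Lipschitz constant at most $\sqrt{L/N}$. Let $\bar Y$ be its mean for $\boldsymbol\xi\sim\mathcal{CN}(0,\mathbf I)$.

There are $\lfloor N/2\rfloor$ grid points at mutual cyclic distances at least $L/N$. Their columns have inner products of modulus at most $1/2$, and so have mutual distances at least $1$. Form $M$ disjoint groups of $P=\lfloor N/(2M)\rfloor$ such columns. Sudakov's inequality [16] shows that the expected maximum of $|\boldsymbol\psi(\ell)^H\boldsymbol\xi|$ over each group is at least $c\sqrt{\log P}$. Since $Y$ is at least $M^{-1/2}$ times the sum of these maxima,

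$$\bar Y\ge c\sqrt{M\log(N/M)}.$$

For a unit vector $\mathbf v$, the vector $\sqrt M\Phi^H\mathbf v$ has the law of $\boldsymbol\xi$. By Gaussian concentration,

$$\Pr\big(|Y(\sqrt M\Phi^H\mathbf v)-\bar Y|>\bar Y/4\big)\le2e^{-c\bar Y^2}.$$

Take a union bound over a $1/8$-net of the unit sphere with at most $17^{2M}$ points. If $M/N$ is small enough, the failure probability is at most $2e^{-M}$. On the remaining event, the supremum of $Y(\sqrt M\Phi^H\mathbf v)$ over the sphere is at most $10\bar Y/7$, and so the infimum is at least $\bar Y/2$. Thus

$$\|(\Phi\Psi_0)^H\mathbf v\|_\infty\ge\frac{\bar Y}{2M}\|\mathbf v\|_2\ge ck^{-1/2}\|\mathbf v\|_2\quad\text{for all }\mathbf v.$$

This is the dual form of (b). ∎

### E. Proofs of Theorems 1–3

We bound $\|\mathbf x^*\|_1$ from above and from below. Comparing the two bounds at the same scale gives the upper error bounds, and comparing them at different scales gives the lower ones.

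Put $n=N-1$ and $\mathbf h=\mathbf s^*-\mathbf s$, so that $\|\Phi\mathbf h\|_2\le2\epsilon$. We work on the event of Lemma 4.

For Theorem 1, put $\gamma=\gamma'=1-1/p$. For Theorem 2, apply Lemmas 2 and 3 with $\eta'=\eta/100$, and put $\gamma=1-\eta'$ and $\gamma'=1+\eta'$. The hypotheses of that theorem force $N$ to be large and $M/N$ to be small. In both cases,

$$|w_j|\le C\Delta|j|^{-1-\gamma}\quad(j\ne0),\qquad|w_j|\ge c\Delta|j|^{-1-\gamma'}\quad(0<|j|\le cN).\tag{E.1}$$

*Step 1: An upper bound on $\|\mathbf x^*\|_1$.* Represent each $\boldsymbol\psi(t_a)$ by (9), translated by $\lfloor t_a\rfloor$. Keep the term $w_*$ and the terms with $|j|\le J$. Summing with amplitudes $\theta_a$ gives a vector $\mathbf z_J$ with

$$\|\mathbf z_J\|_1\le T(J):=\sum_a|\theta_a|\Big(w_*(\delta_a)+\sum_{|j|\le J}|w_j(\delta_a)|\Big).$$

Without truncation we have $\Psi_0\mathbf z_\infty=\mathbf s$. So in all three theorems,

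$$\|\mathbf x^*\|_1\le T(\infty)=\sum_a|\theta_a|K(n/L;\delta_a).\tag{E.2}$$

In Theorems 1 and 2, (E.1) also gives

$$\|\mathbf s-\Psi_0\mathbf z_J\|_2\le C\beta J^{-\gamma-1/2}.\tag{E.3}$$

For a fixed $J$, the matrix $\Phi$ at most doubles this norm, except with probability $e^{-cM}$. By Lemma 4(b), we can then add a vector of $\ell_1$ norm at most $C\beta\sqrt kJ^{-\gamma-1/2}$ to $\mathbf z_J$ so that the sum has measurements exactly $\Phi\mathbf s$. The sum is feasible in (4), and therefore

$$\|\mathbf x^*\|_1\le T(J)+C\beta\sqrt k\,J^{-\gamma-1/2}.\tag{E.4}$$

We will use (E.4) for only two deterministic values of $J$.

*Step 2: A lower bound on $\|\mathbf x^*\|_1$.* Let $J$ be an integer with $C\le J\le cN$. Put $\nu=\lceil\log_2(J^2\|\boldsymbol\theta\|_1/\beta)\rceil$, and assume

$$\Gamma\ge2\nu J.\tag{E.5}$$

We claim that, in Theorems 1 and 2, there is a set $\Omega$ with $|\Omega|\le CJ$ and

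$$T(J)+\tfrac12\|\mathbf x^*_{\Omega^c}\|_1\le\|\mathbf x^*\|_1+C\sqrt J\,\|\mathbf h\|_2+C\beta J^{-\gamma}.\tag{E.6}$$

Suppose first that $L=N$, so that $\gamma=0$ and $\Psi_0$ is unitary. By (E.5), the truncated representations have disjoint supports, and so $\|\mathbf z_J\|_1=T(J)$. Take $\Omega=\operatorname{supp}\mathbf z_J$. By (E.3),

$$\|\mathbf x^*_\Omega\|_1\ge T(J)-\sqrt{|\Omega|}\,\|\mathbf x^*-\mathbf z_J\|_2\ge T(J)-C\sqrt J\|\mathbf h\|_2-C\beta.$$

This gives (E.6).

In all other cases, including Theorem 3, we localize the certificate of Lemma 1. For $0\le m<L$, the Dirichlet kernel

$$D_m(t)=\frac{\sin(\pi(m+1)t/L)}{(m+1)\sin(\pi t/L)}\in\mathcal T_m$$

satisfies

$$|D_m(t)|\le\min\Big\{1,\frac{L}{2(m+1)\|t\|_L}\Big\},\qquad\sum_{\ell=0}^{L-1}|D_m(\ell-t)|^2=\frac L{m+1}.$$

Define the window $\chi=D_{\lfloor L/J\rfloor}\,(D_{\lfloor L/(\nu J)\rfloor})^\nu$. It lies in $\mathcal T_d$ for some $d\le2L/J$, and has these properties:

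- $\chi(0)=1$, $|\chi|\le1$, and $\sum_{\ell=0}^{L-1}|\chi(\ell-t)|^2\le J$ for every $t$;
- $|\chi(t)|\le1/2$ when $\|t\|_L\ge J$;
- $|\chi(t)|\le2^{-\nu}$ when $\|t\|_L\ge\nu J$.

Let $\Omega$ be the set of grid points at cyclic distance less than $J$ from some $t_a$, and set

$$g(t)=\sum_a\frac{\overline{\theta_a}}{|\theta_a|}\,f_{(n-d)/L}(t-\lfloor t_a\rfloor)\,\chi(t-t_a)\in\mathcal T_n.$$

By (E.5), every point is at distance less than $\nu J$ from at most one source. So on the grid $|g|\le1+S2^{-\nu}$, and outside $\Omega$ we have $|g|\le\frac12+S2^{-\nu}$. Since $f_{(n-d)/L}$ is bounded on $\mathbb R$,

$$\operatorname{Re}\sum_a\theta_ag(t_a)\ge T(\infty)-\mathcal E-C2^{-\nu}\|\boldsymbol\theta\|_1,$$

where

$$\mathcal E=\sum_a|\theta_a|\big[K(n/L;\delta_a)-K((n-d)/L;\delta_a)\big].$$

Write $g(t)=\mathbf v^T\boldsymbol\psi(t)$. Then $\|\mathbf v\|_2^2=(N/L)\sum_\ell|g(\ell)|^2\le S^2J$, and

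$$\sum_a\theta_ag(t_a)=\sum_\ell x^*_\ell\,g(\ell)-\mathbf v^T\mathbf h.$$

By (E.2) and Lemma 3, $\|\mathbf x^*\|_1\le C\|\boldsymbol\theta\|_1$. Also $2^{-\nu}\|\boldsymbol\theta\|_1\le\beta J^{-2}$. Combining these estimates gives

$$T(\infty)+\tfrac12\|\mathbf x^*_{\Omega^c}\|_1\le\|\mathbf x^*\|_1+S\sqrt J\|\mathbf h\|_2+\mathcal E+C\beta J^{-2}.\tag{E.7}$$

In Theorems 1 and 2, Lemma 3 gives $\mathcal E\le C\beta J^{-\gamma}$. This proves (E.6).

*Step 3: The upper bounds in Theorems 1 and 2.* Take $J=\lfloor c_1k\rfloor$, with $c_1$ small. The separation hypotheses give (E.5). From (E.4) and (E.6),

$$\|\mathbf x^*_{\Omega^c}\|_1\le C\sqrt J\|\mathbf h\|_2+C\beta J^{-\gamma}\big(1+\sqrt{k/J}\big).$$

Lemma 4(a) then gives

$$\|\mathbf h\|_2\le4\epsilon+C\sqrt{c_1}\,\|\mathbf h\|_2+C\beta k^{-1/2}J^{-\gamma}\big(1+\sqrt{k/J}\big),$$

with $C$ independent of $c_1$. Fix $c_1$ so that $\Omega$ is small enough for Lemma 4(a) and $C\sqrt{c_1}\le1/2$. We obtain

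$$\|\mathbf h\|_2\le8\epsilon+C\beta k^{-\gamma-1/2}.$$

This is the upper bound in (6). For large $k$ it also gives the upper bound in (7).

*Step 4: The lower bounds in Theorems 1 and 2.* Use (E.4) at a scale $J$ and (E.6) at a scale $J'$, where $2J\le J'\le cN$. Bounding $T(J')-T(J)$ from below by (E.1), we get

$$C\sqrt{J'}\,\|\mathbf h\|_2\ge\beta\Big(c\sum_{J<j\le J'}j^{-1-\gamma'}-C\sqrt k\,J^{-\gamma-1/2}-C(J')^{-\gamma}\Big).\tag{E.8}$$

For Theorem 1, take $J=\lceil Ak\rceil$ and $J'=AJ$, where $A$ is a large integer. If $p\ge2$, the bracket in (E.8) is at least

$$J^{-\gamma}\big(c-CA^{-1/2}-CA^{-\gamma}\big).$$

If $p=1$, it is at least $c\log A-C$. In either case we can fix $A$, depending only on $p$ and $S$, so that the bracket is at least $cJ^{-\gamma}$. We then choose the constants in (5) so that $J'\le cN$ and (E.5) holds at scale $J'$. This gives $\|\mathbf h\|_2\ge c\beta k^{-\gamma-1/2}$, as required.

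For Theorem 2, take $J=\lceil k^{1+8\eta'}\rceil$ and $J'=\lceil J^{1+8\eta'}\rceil$. For large $k$,

$$2J\le J'\le k^{1+\eta/2}\le N^{1-\eta/2}\le cN,$$

and the separation hypothesis gives (E.5) at scale $J'$. The sum in (E.8) is at least $cJ^{-1-\eta'}$. Relative to this, the two subtracted terms are $O(k^{-2\eta'+16\eta'^2})$ and $O(J^{-6\eta'+8\eta'^2})$, and both tend to zero. Hence, for large $k$,

$$\|\mathbf h\|_2\ge c\beta J^{-1-\eta'}(J')^{-1/2}\ge c\beta k^{-3/2-19\eta'}\ge\beta k^{-3/2-\eta}.$$

*Step 5: Theorem 3.* Take $J=\lfloor c_1k\rfloor$ as in Step 3. If the constant in the hypothesis $\omega\ge C/k$ is large enough, then $d/L\le2/J\le\omega$. Thus $(n-d)/L\ge q/p$, and monotonicity together with Lemma 3(iii) gives $\mathcal E\le C\beta\omega^{1+1/p}$. Also $J^{-2}\le\omega^{1+1/p}$. By (E.2) and (E.7),

$$\|\mathbf x^*_{\Omega^c}\|_1\le2S\sqrt J\|\mathbf h\|_2+C\beta\omega^{1+1/p}.$$

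Insert this in Lemma 4(a) and absorb the term containing $\|\mathbf h\|_2$, as in Step 3. This proves (8). ∎
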